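\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Yhat}{\widehat{Y}}
\newcommand{\Ybar}{\overline{Y}}
\newcommand{\tauS}{\widehat\tau_{\rm S}}
\newcommand{\tauW}{\widehat\tau_{\rm W}}
\newcommand{\ttil}{\widetilde\tau}
\newcommand{\vhat}{\widehat v}
\newcommand{\abar}{\overline{a}}
\newcommand{\abarstar}{\overline{a}^{\,*}}
\newcommand{\ahstar}{a^{*}_{\rm h}}
\newcommand{\av}[1]{\langle #1\rangle}
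\numberwithin{equation}{section}

\title{\Large\bf The precision of fractional factorial designs:\\ a proof from a single unit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regular fraction of a two-level factorial design places all units in a subset of the treatment combinations. Chen (2026) found the exact randomization variance that such a fraction saves, on average, relative to the full design. We give a short proof of that theorem. By symmetry, its variance formulas reduce to the case in which a single unit has nonzero outcomes, and there they say that $\var(X)=\bbE(X^2)-(\bbE X)^2$ for one random variable $X$. The proof uses no joint assignment probabilities, no covariances between cells, and no linear algebra over a finite field. We also prove Chen's large-sample theorem without quoting a finite-population central limit theorem, and without fourth moments under covariate adjustment.
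\end{abstract}

\noindent{\it Keywords:} complete randomization; fractional factorial design; Neyman variance; symmetric quadratic form.

\section{Introduction}

An experiment with $K$ two-level factors has $2^K$ treatment combinations, or cells. A regular fraction keeps $2^{K-p}$ of them (Box and Hunter, 1961). For a given number of units it replicates each retained cell more often, but it can no longer separate a factorial effect from its $2^p-1$ aliases.

The precision of the two designs can be compared with the potential outcomes held fixed and only the assignment random. Dasgupta, Pillai, and Rubin (2015) obtained the variance of the full design in this setting, and Pashley and Bind (2023) that of a fraction. Chen (2026, Theorem 1) compared them for arbitrary potential outcomes. The average fraction gains exactly the total variance across units of the aliased effects, and the expected variance estimates show none of this gain. Chen's proof encodes the cells over the field with two elements, evaluates sums over cosets by counting ranks, and applies Fourier inversion. It then quotes the multiarmed Neyman variance formula (Li and Ding, 2017, Theorem 3), and derives from it the expectation of the sample variance.

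This article proves the whole comparison directly. The variance formulas are identities between quadratic forms that are symmetric in the units. Such an identity holds everywhere once it holds for two kinds of population: all units alike, and all units but one zero. For the first kind, every term vanishes. For the second, the experiment amounts to drawing one cell at random, and both the Neyman formula and the expectation of the variance estimator can be read off. Expanding one product supplies the algebra of aliasing. The complete proof is in \S\S\ref{supp:algebra}--\ref{supp:exact} of the Supplementary Material and quotes nothing from sampling or design theory.

Chen's second theorem gives large-sample limits, including that of an inverse-variance weighted estimator. Its proof quotes Theorem 5 and Proposition 3 of Li and Ding (2017) and Lemma 1 of Zhao and Ding (2023). In a separate argument, we obtain it from the exact formula by conditioning on a random grouping of the units, which leaves a sum of independent terms. Both theorems are Chen's. Our contribution is the proofs, and we credit the earlier ideas in them after each statement.

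\section{Setup}

\subsection{Factorial effects}

We keep the notation of Chen (2026). The set of cells is $\cZ=\{-1,+1\}^K$. Unit $i=1,\ldots,N$ carries a fixed vector $Y_i=\{Y_i(z)\}_{z\in\cZ}$, and reveals $Y_i(z)$ when assigned to $z$. The mean of these vectors is $\Ybar$. Subsets of $\{1,\ldots,K\}$ are called words, and are multiplied by symmetric difference. The functions $g_m(z)=\prod_{l\in m}z_l$ then satisfy $g_mg_w=g_{mw}$. A nonempty word $m$ has the effects
\[
\tau_i(m)=\frac{2}{2^K}\sum_{z\in\cZ}g_m(z)Y_i(z).
\]
Dropping the index $i$ from an effect or contrast denotes its mean over the units. We write $S^2(\cdot)$ for a variance over the units, with divisor $N-1$. For instance, $S^2\{\tau(m)\}$ is the variance of the $\tau_i(m)$, and $S^2(z)$ is short for $S^2\{Y(z)\}$.

\subsection{Regular fractions}

Take words $w_1,\ldots,w_p$ whose $J=2^p$ subset products are distinct, and let $G$ be the group of these products. The sign vector $t=(g_{w_1}(z),\ldots,g_{w_p}(z))$ sorts the cells into cosets $\cC_1,\ldots,\cC_J$, one for each $t\in\{-1,+1\}^p$. If $\cC_j$ has sign vector $t$ and $w=\prod_{r\in R}w_r$, then $g_w$ equals $\chi_j(w)=\prod_{r\in R}t_r$ throughout $\cC_j$. The target is a word $k\notin G$, and its aliases are the words $kw$ with $w\in G\setminus\{\emptyset\}$. Its contrast on coset $j$ is
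\[
\ttil_{j,i}(k)=\frac{2}{2^{K-p}}\sum_{z\in\cC_j}g_k(z)Y_i(z).
\]

\begin{lemma}\label{lem:alias}
All cosets have size $2^{K-p}$. Whatever the vector $Y_i$,
\begin{gather}
\ttil_{j,i}(k)=\sum_{w\in G}\chi_j(w)\,\tau_i(kw),\label{eq:alias}\\
\frac1J\sum_{j=1}^J\ttil_{j,i}(k)=\tau_i(k),\qquad
\frac1J\sum_{j=1}^J\ttil_{j,i}(k)^2=\sum_{w\in G}\tau_i(kw)^2.\label{eq:moments}
\end{gather}
\end{lemma}

The proof is in \S\ref{supp:algebra}. Equation \eqref{eq:alias} is the classical alias relation, stated as Lemma 1 by Chen (2026). We read it off the indicator polynomial of the fraction, a tool developed by Fontana, Pistone, and Rogantin (2000) and Ye (2003).

\subsection{Designs and estimators}

\begin{definition}[Designs]\label{def:design}
Suppose that $N$ is a multiple of $2^K$ and at least $2^{K+1}$. Let $\cQ$ be $\cZ$ or a coset, and put $q=|\cQ|$ and $n=N/q$. The design on $\cQ$ chooses uniformly among the assignments that give $n$ units to every cell of $\cQ$. We call it $\cD$ for $\cQ=\cZ$ and $\cD_j$ for $\cQ=\cC_j$, and write $Z_i$ for the cell of unit $i$.
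\end{definition}

Every cell in use yields an estimate $\Yhat(z)$ and a variance estimate $\widehat\psi(z)$. In the \emph{unadjusted version}, these are the sample mean and $s^2(z)/n$, where the sample variance $s^2(z)$ has divisor $n-1$. In the \emph{adjusted version} (Lin, 2013), the units have covariates $x_i\in\bbR^d$ with mean $\overline x$, and the outcomes in cell $z$ are regressed on $(1,x_i-\overline x)$. Then $\Yhat(z)$ is the least squares intercept, and $\widehat\psi(z)$ is its Eicker--Huber--White (EHW) variance. A cell with a singular fit falls back on the unadjusted version.

\begin{definition}[Estimators]\label{def:est}
Under the design on $\cQ$, put
\begin{equation}\label{eq:est}
\widehat\tau_\cQ=\frac2q\sum_{z\in\cQ}g_k(z)\Yhat(z),\qquad
\vhat_\cQ=\frac4{q^2}\sum_{z\in\cQ}\widehat\psi(z).
\end{equation}
This pair is written $(\widehat\tau_j,\vhat_j)$ under $\cD_j$ and $(\tauS,\vhat_{\rm S})$ under $\cD$. Evaluating the formulas for $(\widehat\tau_j,\vhat_j)$ on the cell estimates from $\cD$ gives $(\widehat\delta_j,\widehat u_j)$. From these, form
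\[
\tauW=\sum_{j=1}^J\widehat\lambda_j\widehat\delta_j,\qquad
\vhat_{\rm W}=\sum_{j=1}^J\widehat\lambda_j^2\,\widehat u_j,
\]
with weights $\widehat\lambda_j\propto1/\widehat u_j$ that sum to one, or equal weights if some $\widehat u_j$ is zero.
\end{definition}

\section{Exact variances}\label{sec:exact}

All estimators in this section are unadjusted. By a \emph{symmetric form} we mean a homogeneous quadratic polynomial $B(Y_1,\ldots,Y_N)$ that is unchanged when the units are relabeled.

\begin{lemma}\label{lem:two}
A symmetric form that vanishes at $(y,\ldots,y)$ and at $(y,0,\ldots,0)$ for all $y\in\bbR^{\cZ}$ is identically zero.
\end{lemma}

The proof is in \S\ref{supp:two}. Fixing the coefficients of a symmetric moment formula from special populations is an old device in sampling theory, used for example by Tukey (1956) for variance components.

Let $a_j$ and $\abar$ be the averages of $S^2(z)$ over $\cC_j$ and over $\cZ$. Moments under $\cD_j$ carry the subscript $j$. The subscript $U$ refers to the experiment that first draws a coset index $U$ uniformly and then runs $\cD_U$.

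\begin{theorem}[Chen, 2026, Theorem 1]\label{thm:exact}
Let the potential outcomes be arbitrary.

(i) $N\var_j(\widehat\tau_j)=4a_j-S^2\{\ttil_j(k)\}$ for all $j$, and $N\var(\tauS)=4\abar-S^2\{\tau(k)\}$.

(ii) The fractions and the full design are related by
\begin{equation}\label{eq:identity}
\frac1J\sum_{j=1}^JN\var_j(\widehat\tau_j)=N\var(\tauS)-\sum_{w\in G\setminus\{\emptyset\}}S^2\{\tau(kw)\}.
\end{equation}

(iii) $N\bbE_j(\vhat_j)=4a_j$ for all $j$, and $N\bbE(\vhat_{\rm S})=4\abar=J^{-1}\sum_jN\bbE_j(\vhat_j)$.

(iv) The estimator $\widehat\tau_U$ has mean $\tau(k)$, and
\[
N\var_U(\widehat\tau_U)=\frac1J\sum_{j=1}^JN\var_j(\widehat\tau_j)+N\sum_{w\in G\setminus\{\emptyset\}}\tau(kw)^2.
\]
\end{theorem}

The proof is in \S\ref{supp:thm1}. Parts (i) and (iii) come together from Lemma \ref{lem:two}. The customary derivation of part (i) goes through the covariances of the assignment indicators. For two arms, Ding, Li, and Miratrix (2017) gave another route, through a superpopulation and a completeness-type argument. Lemma \ref{lem:two} needs neither. The final steps to parts (ii) and (iv), orthogonality and the law of total variance, are the same as Chen's. Since $\widehat\tau_U$ and $\tauS$ are both unbiased, these two parts also compare mean squared errors.

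The single unit also explains the gain. Suppose that only unit 1 has nonzero outcomes. Each estimator is then $X/N$, where $X=2g_k(Z_1)Y_1(Z_1)$. The full design draws $Z_1$ uniformly from $\cZ$, and a fraction draws it conditionally on its coset. Thus \eqref{eq:identity} states that the variance of $X$ within cosets is its total variance less its variance between cosets. Each variance estimator is $X^2/N^2$, and conditioning leaves its mean unchanged on average. This is why the gain goes undetected.

\section{Inference and the weighted estimator}

\subsection{Assumptions}

Now let $N\to\infty$ along a sequence of populations, keeping the factors, generators, target and $d$ fixed. Put $Y^*=Y$ in the unadjusted version. In the adjusted version, put $Y_i^*(z)=Y_i(z)-(x_i-\overline x)^\top\beta(z)$, where $\beta(z)=S_{xx}^{-1}S_{xY(z)}$ is the least squares slope of $Y(z)$ on $x$ over all $N$ units. A star marks a quantity computed from $Y^*$, as in $\tau_i^*(k)$, $\ttil^*_{j,i}(k)$, $a_j^*$, $\abarstar$ and $S_*^2(z)$. Let $\ahstar$ be the harmonic mean of $a_1^*,\ldots,a_J^*$, and let $\lambda_j=\ahstar/(Ja_j^*)$.

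\begin{assumption}\label{ass:reg}
Let $\xi_i$ be $Y_i$ in the unadjusted version and $(Y_i,x_i)$ in the adjusted version. Then $\max_i\|\xi_i-\overline\xi\|^2=o(N)$, the covariance matrix of the $\xi_i$ converges, and each $a_j^*$ has a positive limit. In the adjusted version, the covariance matrix $S_{xx}$ of the $x_i$ is invertible and has an invertible limit.
\end{assumption}

Without covariates, this is Assumptions 1 and 2 of Chen (2026). With covariates, it follows from Chen's Assumption 3, whose bounded fourth moments give $\max_i\|\xi_i\|^2=O(N^{1/2})$. Li and Ding (2020, Condition 1) used a condition of this weaker kind for two arms.

\begin{assumption}\label{ass:alias}
The population effect $\tau(kw)$ of every alias of $k$ is zero.
\end{assumption}

\subsection{Asymptotic results}

In limit statements, the $\lambda_j$ and all finite-population variances denote their limits, which exist by Assumption \ref{ass:reg}. The centerings $\tau(k)$ and $\ttil_j(k)$ keep their values at $N$. A normal law with variance zero is a point mass.

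\begin{theorem}[Chen, 2026, Theorem 2]\label{thm:asy}
Let Assumption \ref{ass:reg} hold, in either version.

(i) Under $\cD_j$ and $\cD$, respectively,
\begin{align*}
N^{1/2}\{\widehat\tau_j-\ttil_j(k)\}&\xrightarrow{d}\cN[0,\,4a_j^*-S^2\{\ttil_j^*(k)\}],& N\vhat_j&\xrightarrow{P}4a_j^*,\\
N^{1/2}\{\tauS-\tau(k)\}&\xrightarrow{d}\cN[0,\,4\abarstar-S^2\{\tau^*(k)\}],& N\vhat_{\rm S}&\xrightarrow{P}4\abarstar.
\end{align*}

(ii) Under $\cD$, $N\vhat_{\rm W}\xrightarrow{P}4\ahstar$. With Assumption \ref{ass:alias} added,
\[
N^{1/2}\{\tauW-\tau(k)\}\xrightarrow{d}\cN\Big[0,\,4\ahstar-S^2\Big\{\sum_j\lambda_j\ttil_j^*(k)\Big\}\Big].
\]

(iii) $J^{-1}\sum_j4a_j^*=4\abarstar\geq4\ahstar$, and equality holds exactly when all $a_j^*$ coincide.
\end{theorem}

The proof is in \S\ref{supp:asy}. It views complete randomization as a randomized block design whose blocks are themselves random. Sandoval et al.\ (2026) used this representation for two arms, under the name of mini-batch complete randomization, in their study of nonasymptotic intervals. Given the blocks, an unadjusted estimator is a sum of independent terms, and its mean does not depend on the blocks. It remains only to show that its conditional variance settles down. The resulting Lemma \ref{lem:clt} is a known case of the combinatorial central limit theorem, which goes back to Hoeffding (1951); see also Li and Ding (2017, Theorem 5).

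\section{Discussion}

The exact comparison rests on two symmetries: the units are exchangeable under the design, and the signs of a random fraction are independent. Neither requires regularity, so the argument reaches the nonregular fractions that Chen (2026) lists for further study. Let $\cQ$ be any set of $q$ cells, with $q$ dividing $N$. Put $b_w=q^{-1}\sum_{c\in\cQ}g_w(c)$, and suppose that $b_k=0$. For $\eta\in\cZ$, let $\eta\cQ$ be the fraction obtained by coordinatewise multiplication. Then
\[
\frac{2^K}{q}\,1(z\in\eta\cQ)=\frac1q\sum_{c\in\cQ}\prod_{l=1}^K(1+\eta_lc_lz_l)=\sum_wb_w\,g_w(\eta)g_w(z),
\]
so unit $i$ has the contrast $\sum_{w\neq k}b_wg_w(\eta)\tau_i(kw)$ on $\eta\cQ$. For uniform $\eta$, the $g_w(\eta)$ are orthonormal and all cells are equally likely to be used. The proof of \eqref{eq:s-two} applies to any set of cells, and averaging that formula gives
\[
\frac1{2^K}\sum_{\eta\in\cZ}N\var(\widehat\tau_{\eta\cQ})=N\var(\tauS)-\sum_{w\neq\emptyset,k}b_w^2\,S^2\{\tau(kw)\}.
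\]
For a regular fraction, $b_w^2=1(w\in G)$, and this is \eqref{eq:identity}.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Box, G. E. P. and Hunter, J. S. (1961), ``The $2^{k-p}$ fractional factorial designs. Part I,'' \emph{Technometrics}, 3, 311--351.

Chen, X. (2026), ``The precision of fractional factorial designs under randomization,'' arXiv:2611.01949.

Dasgupta, T., Pillai, N. S., and Rubin, D. B. (2015), ``Causal inference from $2^K$ factorial designs by using potential outcomes,'' \emph{J. R. Statist. Soc. B}, 77, 727--753.

Ding, P., Li, X., and Miratrix, L. W. (2017), ``Bridging finite and super population causal inference,'' \emph{J. Causal Inference}, 5, 20160027.

Fontana, R., Pistone, G., and Rogantin, M. P. (2000), ``Classification of two-level factorial fractions,'' \emph{J. Statist. Plann. Inference}, 87, 149--172.

Hoeffding, W. (1951), ``A combinatorial central limit theorem,'' \emph{Ann. Math. Statist.}, 22, 558--566.

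Li, X. and Ding, P. (2017), ``General forms of finite population central limit theorems with applications to causal inference,'' \emph{J. Am. Statist. Assoc.}, 112, 1759--1769.

Li, X. and Ding, P. (2020), ``Rerandomization and regression adjustment,'' \emph{J. R. Statist. Soc. B}, 82, 241--268.

Lin, W. (2013), ``Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique,'' \emph{Ann. Appl. Statist.}, 7, 295--318.

Pashley, N. E. and Bind, M.-A. C. (2023), ``Causal inference for multiple treatments using fractional factorial designs,'' \emph{Can. J. Statist.}, 51, 444--468.

Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I., and Waudby-Smith, I. (2026), ``On nonasymptotic confidence intervals for treatment effects in randomized experiments,'' arXiv:2601.11744.

Tukey, J. W. (1956), ``Variances of variance components: I. Balanced designs,'' \emph{Ann. Math. Statist.}, 27, 722--736.

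Ye, K. Q. (2003), ``Indicator function and its application in two-level factorial designs,'' \emph{Ann. Statist.}, 31, 984--994.

Zhao, A. and Ding, P. (2023), ``Covariate adjustment in multiarmed, possibly factorial experiments,'' \emph{J. R. Statist. Soc. B}, 85, 1--23.

\endgroup

\clearpage
\setcounter{section}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

\section{Algebra of regular fractions}\label{supp:algebra}

\begin{proof}[Proof of Lemma \ref{lem:alias}]
If $\cC_j$ has sign vector $t$, then
\[
J\,1(z\in\cC_j)=\prod_{r=1}^p\{1+t_rg_{w_r}(z)\}=\sum_{w\in G}\chi_j(w)g_w(z).
\]
Summing over $z\in\cZ$ gives $J|\cC_j|=2^K$, since $g_w$ sums to zero for $w\neq\emptyset$. Multiplying by $2^{1-K}g_k(z)Y_i(z)$ before summing gives \eqref{eq:alias}. When $j$ is uniform, the $t_r$ are independent fair signs, so their subset products $\chi_j(w)$ are orthonormal, with $\chi_j(\emptyset)=1$. The first two moments of \eqref{eq:alias} are therefore \eqref{eq:moments}.
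\end{proof}

\section{Proofs of Lemma \ref{lem:two} and Theorem \ref{thm:exact}}\label{supp:exact}

\subsection{Proof of Lemma \ref{lem:two}}\label{supp:two}

Partition the symmetric matrix of $B$ into blocks indexed by pairs of units. By invariance under relabeling, all diagonal blocks equal one matrix $M$ and all other blocks equal one matrix $M'$, and both are symmetric. At $(y,0,\ldots,0)$ the form equals $y^\top My$, so $M=0$. At $(y,\ldots,y)$ it then equals $N(N-1)\,y^\top M'y$, so $M'=0$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{supp:thm1}

Work under the design on $\cQ$. Put $a_\cQ=q^{-1}\sum_{z\in\cQ}S^2(z)$ and $\tau_{\cQ,i}=(2/q)\sum_{z\in\cQ}g_k(z)Y_i(z)$. Parts (i) and (iii) assert that
\begin{equation}\label{eq:s-two}
N\var(\widehat\tau_\cQ)=4a_\cQ-S^2(\tau_\cQ),\qquad N\bbE(\vhat_\cQ)=4a_\cQ.
\end{equation}
For each assignment, $\widehat\tau_\cQ$ is a linear form and $\vhat_\cQ$ a quadratic form in the outcomes, and relabeling the units preserves the law of the assignment. Hence every term in \eqref{eq:s-two} is a symmetric form. At $(y,\ldots,y)$, every term is zero. By Lemma \ref{lem:two}, only $(y,0,\ldots,0)$ remains.

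For this population, put $X=2g_k(Z_1)y(Z_1)$, where $Z_1$ is uniform on $\cQ$. A list $(b,0,\ldots,0)$ of length $m$ has mean $b/m$ and, with divisor $m-1$, variance $b^2/m$. Using this with $m=n$ and with $m=N$,
\[
\widehat\tau_\cQ=\frac XN,\qquad \vhat_\cQ=\frac{X^2}{N^2},\qquad 4a_\cQ=\frac{\bbE(X^2)}N,\qquad S^2(\tau_\cQ)=\frac{(\bbE X)^2}N.
\]
So \eqref{eq:s-two} reads $\var(X)=\bbE(X^2)-(\bbE X)^2$ and $\bbE(X^2)=\bbE(X^2)$. This proves (i) and (iii).

Return to arbitrary outcomes. Apply \eqref{eq:moments} to the vectors $Y_i-\Ybar$ and sum over $i$ to get $J^{-1}\sum_jS^2\{\ttil_j(k)\}=\sum_{w\in G}S^2\{\tau(kw)\}$. Averaging (i) over $j$ now gives (ii).

Finally, $\widehat\tau_j=(2/N)\sum_ig_k(Z_i)Y_i(Z_i)$ with each $Z_i$ uniform on $\cC_j$, so $\bbE_j(\widehat\tau_j)=\ttil_j(k)$. By \eqref{eq:moments} for the vector $\Ybar$, the conditional mean $\ttil_U(k)$ of $\widehat\tau_U$ has expectation $\tau(k)$ and variance $\sum_{w\in G\setminus\{\emptyset\}}\tau(kw)^2$. The law of total variance gives (iv). \qed

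\section{Proof of Theorem \ref{thm:asy}}\label{supp:asy}

\subsection{Two limit results}

Generate the design on $\cQ$ by placing the units uniformly at random in a table with $n$ rows and one column for each cell of $\cQ$. A unit receives the cell of its column. The rows $R_1,\ldots,R_n$ are ordered lists of $q$ distinct units. The functions $h$ and $f_i$ below may depend on $N$.

\begin{lemma}\label{lem:lln}
If $\bbE|h(R_1)|=O(1)$ and $\max|h|=o(N)$, then $n^{-1}\sum_rh(R_r)-\bbE h(R_1)\xrightarrow{P}0$.
\end{lemma}

\begin{proof}
Treating positive and negative parts separately, assume that $h\geq0$, and put $\mu=\bbE h(R_1)$. Two different rows are distributed as two independent copies of $R_1$ conditioned to share no unit. That event has probability at least $1-q^2/N$. Hence $\bbE\{h(R_1)h(R_2)\}\leq\mu^2/(1-q^2/N)$ for $N>q^2$, and
\[
\var\Big\{\frac1n\sum_{r=1}^nh(R_r)\Big\}\leq\frac{\mu\max h}{n}+\frac{\mu^2}{1-q^2/N}-\mu^2\to0.\qedhere
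\]
\end{proof}

\begin{lemma}\label{lem:clt}
Let $W=N^{-1/2}\sum_if_i(Z_i)$, where $\max_{i,z}f_i(z)^2=o(N)$. If $\var(W)\to\sigma^2<\infty$, then $W-\bbE W\xrightarrow{d}\cN(0,\sigma^2)$.
\end{lemma}

\begin{proof}
Subtracting from each $f_i$ its average over $\cQ$ centers $W$ and preserves the hypotheses, so assume that these averages are zero. Let $\cF$ record the set of units in each row. Given $\cF$, the rows are ordered independently and uniformly. The row totals $W_r=N^{-1/2}\sum_{i\in R_r}f_i(Z_i)$ are then independent with mean zero, and are bounded by $\epsilon=qN^{-1/2}\max_{i,z}|f_i(z)|\to0$.

Put $v_r=\bbE(W_r^2\mid\cF)$ and $V=\sum_rv_r$, so that $\bbE V=\var(W)$. We have $nv_r=h(R_r)$ for a single function $h$ with $0\leq h\leq n\epsilon^2$ and $\bbE h(R_1)=\var(W)$. Lemma \ref{lem:lln} gives $V\xrightarrow{P}\sigma^2$.

Fix $\theta\in\bbR$. By Taylor's formula, both $\bbE\{\exp(\mathrm{i}\theta W_r)\mid\cF\}$ and $\exp(-\theta^2v_r/2)$ equal $1-\theta^2v_r/2+O(\epsilon v_r)$, with constants depending only on $\theta$ once $\epsilon\leq1$. Both have modulus at most one, so their products over $r$ differ by at most the sum of their differences:
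\[
\big|\bbE\{\exp(\mathrm{i}\theta W)\mid\cF\}-\exp(-\theta^2V/2)\big|\leq C_\theta\,\epsilon V.
\]
Taking expectations and using bounded convergence, $\bbE\exp(\mathrm{i}\theta W)\to\exp(-\theta^2\sigma^2/2)$. L\'evy's continuity theorem completes the proof.
\end{proof}

\subsection{The cell estimates}

Put $e_i(z)=Y_i^*(z)-\Ybar(z)$, and let $\av{\cdot}_z$ denote an average over the units assigned to $z$.

\begin{lemma}\label{lem:cell}
Under Assumption \ref{ass:reg}, in either version and for each $z\in\cQ$,
\[
\Yhat(z)-\Ybar(z)=\av{e(z)}_z+o_P(N^{-1/2})=O_P(N^{-1/2}),\qquad n\widehat\psi(z)\xrightarrow{P}S_*^2(z).
\]
\end{lemma}

\begin{proof}
Fix $z$ and omit it from $e$ and $\av{\cdot}$. Let $\phi_i$ be the column of regressors $(1,x_i-\overline x)$, or $\phi_i=1$ in the unadjusted version. Since $\beta(z)$ converges, each entry of $(\phi_i,e_i)$ has a bounded mean square over the units and is $o(N^{1/2})$ uniformly in $i$. Also $\sum_i\phi_ie_i=0$. Apply Lemma \ref{lem:lln} to products of two such entries, evaluated at the unit in column $z$. It shows that $A=\av{\phi\phi^\top}$ has an invertible limit in probability, and that
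\[
\av{\phi e}\xrightarrow{P}0,\qquad\av{e^2}\xrightarrow{P}S_*^2(z).
\]
We may therefore work on the event that $A$ is invertible, and $A^{-1}=O_P(1)$.

For outcomes equal to $b_i$ at $z$ and zero elsewhere, \eqref{eq:s-two} gives $\var\av b\leq S^2(b)/n$. With $\iota=(1,0,\ldots,0)^\top$, the mean-zero quantities $\av e$ and $\av\phi-\iota$ are thus $O_P(N^{-1/2})$. Put $\rho=A^{-1}\iota$. As $A\iota=\av\phi$, we get $\rho-\iota=A^{-1}(\iota-\av\phi)=O_P(N^{-1/2})$.

The outcome $Y_i(z)$ is $e_i$ plus a linear function of $\phi_i$ with intercept $\Ybar(z)$. The fitted intercept and the residuals $\widehat e_i$ therefore satisfy
\begin{gather*}
\Yhat(z)-\Ybar(z)=\rho^\top\av{\phi e}=\av e+o_P(N^{-1/2}),\\
\av{\widehat e^{\,2}}=\av{e^2}-\av{\phi e}^\top A^{-1}\av{\phi e}\xrightarrow{P}S_*^2(z).
\end{gather*}
In the unadjusted version, $n\widehat\psi(z)=n\av{\widehat e^{\,2}}/(n-1)$. In the adjusted version, the EHW formula is $n\widehat\psi(z)=\av{(\rho^\top\phi)^2\,\widehat e^{\,2}}$, and $\max_i|\rho^\top\phi_i-1|\leq\|\rho-\iota\|\max_i\|\phi_i\|=o_P(1)$. In both, $n\widehat\psi(z)=\{1+o_P(1)\}\av{\widehat e^{\,2}}$.
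\end{proof}

\subsection{Proof of parts (i)--(iii)}

Let $\widehat\omega_z$, $z\in\cQ$, be any weights that converge in probability to constants $\omega_z$. By Lemma \ref{lem:cell},
\begin{equation}\label{eq:s-linear}
N^{1/2}\,\frac2q\sum_{z\in\cQ}\widehat\omega_zg_k(z)\{\Yhat(z)-\Ybar(z)\}=N^{-1/2}\sum_{i=1}^Nf_i(Z_i)+o_P(1),
\end{equation}
where $f_i(z)=2\omega_zg_k(z)e_i(z)$. The leading term is $N^{1/2}$ times the unadjusted estimator for the outcomes $\omega_ze_i(z)$. It has mean zero, and \eqref{eq:s-two} gives its variance. By Lemma \ref{lem:clt}, \eqref{eq:s-linear} converges in distribution to a centered normal law with variance
\begin{equation}\label{eq:s-var}
\frac4q\sum_{z\in\cQ}\omega_z^2S_*^2(z)-S^2\Big\{\frac2q\sum_{z\in\cQ}\omega_zg_k(z)Y^*(z)\Big\}.
\end{equation}

The normal limits in (i) are the case $\widehat\omega_z=1$. The other limits in (i) follow from Lemma \ref{lem:cell}, because $N\vhat_\cQ=(4/q)\sum_{z\in\cQ}n\widehat\psi(z)$.

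For (ii), take $\cQ=\cZ$. Lemma \ref{lem:cell} gives $N\widehat u_j=(4J^2/q)\sum_{z\in\cC_j}n\widehat\psi(z)\xrightarrow{P}4Ja_j^*>0$. Hence $\widehat\lambda_j\xrightarrow{P}\lambda_j$ and $N\vhat_{\rm W}\xrightarrow{P}4J\sum_j\lambda_j^2a_j^*=4\ahstar$. Under Assumption \ref{ass:alias}, \eqref{eq:alias} gives $\ttil_j(k)=\tau(k)$ for all $j$. With $\widehat\omega_z=J\widehat\lambda_j$ for $z\in\cC_j$, the left side of \eqref{eq:s-linear} is then $N^{1/2}\{\tauW-\tau(k)\}$, and \eqref{eq:s-var} is $4\ahstar-S^2\{\sum_j\lambda_j\ttil_j^*(k)\}$.

Part (iii) is the inequality between the arithmetic and harmonic means of the positive numbers $a_j^*$, with its case of equality. \qed

\end{document}
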